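# The Communication Cost of Universal Entropy Coding on a Path of Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $n$ sensors on a routing path that must deliver their quantizer indices to a fusion center that knows their locations. We determine how the minimax redundancy depends on the average number $C$ of bits exchanged per sensor. We assume i.i.d. uniform locations in $[0,1]^d$, a finite index alphabet, and unknown conditional index probabilities that are bounded below and Hölder of known order $s$. Let $\alpha=s/d$ and let the block error probability be at most $2^{-\lambda}$. For $\log n\le\lambda\le n^{c_0}$ and $C\ge K_0\lambda^2$, with suitable constants $c_0,K_0$, the minimax redundancy per sensor is, up to constant factors,**
$$n^{-2\alpha/(1+2\alpha)}+\lambda\,C^{-(1+2\alpha)}.$$
**The converse holds for arbitrary interactive protocols. Zero-error schemes have redundancy at least of order $C^{-2\alpha}$. Consequently, at error probability $1/n$, $O(n^{1/4}\sqrt{\log n})$ bits per sensor attain the centralized order of redundancy for every fixed $s$ and $d$, whereas zero-error schemes need $\Omega(n^{d/(2s+d)})$.**

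***Index Terms*—Communication complexity, distributed entropy coding, message passing, minimax redundancy, random binning, sensor networks, universal source coding.**

## I. Introduction

Suppose that many sensors monitor a region and report quantized readings to a distant fusion center (FC). The FC knows where the sensors are, so the ideal cost of a report is the conditional entropy of the reading given the location. Nobody knows the conditional distribution in advance, and a sensor holding one reading cannot learn it. To approach the ideal cost, the sensors must talk to one another.

Fernandes, Raginsky and Coleman [1] built a distributed regression scheme around this observation. Their sensors pass a probability model along a routing path, update it, and use it for entropy coding. A finer model shortens the reports but lengthens the messages between sensors. Theorem 4.3 of [1] bounds both costs for one choice of model. It gives no rate for the approximation part of the redundancy, and it has no converse. This leaves two questions. How much cooperation does a given redundancy require? Is passing a model the best use of that cooperation?

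We answer both for finite quantizers whose index probabilities are smooth and bounded away from zero. With smoothness $s$, dimension $d$ and $C$ bits exchanged per sensor, and in the ranges stated in Section III, the findings are:

- **a limit on model passing**: every zero-error scheme has redundancy at least of order $C^{-2s/d}$;
- **a better exponent**: allowing block error probability $1/n$ reduces this by a factor of order $C/\log n$, until the centralized limit is reached;
- **minimax optimality**: no interactive protocol improves on the resulting tradeoff by more than a constant factor.

The improvement comes from letting the sensors compress at the rate of a model that none of them holds. The converse shows that they cannot track the fluctuations of that model's codelength.

Section II sets up the problem and Section III states the results. Section IV describes the scheme, Section V gives the converses, and Section VI concludes. Standard facts are collected in Appendix A and proofs in Appendix B.

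### A. Related Work

The minimax redundancy of centralized coding over smooth classes is classical [2], [3]. Work on distributed nonparametric estimation since [1], such as [4]–[6], relates estimation error to the number of bits sent to the FC. It does not address the cost of cooperation in delivering the indices themselves.

Two earlier results are closest to ours. Gagie [7] gave a memory–redundancy tradeoff for one-pass compression relative to empirical Markov entropy. Beirami and Fekri [8] studied parametric sources with training data available only at the decoder, and found that such data help almost-lossless coding but not strictly lossless coding. In our setting the encoder itself is distributed, and the quantity of interest is its internal communication.

The scheme uses random binning [9] in a sequential form, as in [10], [11]. Its error analysis resembles that of buffer overflow [12], and its rate selection is a multilevel Monte Carlo estimator [13]. In the converse, Lemma 5.1 is a local version of Barron's codelength inequality [14]. Lemma 5.2 is a variant of the anticoncentration estimates behind the Gap-Hamming lower bound [15]–[17], and its greedy selection of directions comes from that literature.

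## II. Problem Formulation

Logarithms are binary.

### A. Sensor Data Model

1) Sensor $i$ holds a location $X_i\in[0,1]^d$ and an index $M_i$ from an alphabet $\mathcal M$ of size $A\ge2$. The pairs $(X_i,M_i)$ are i.i.d. and $X_i$ is uniform. As in [1], the routing order is therefore unrelated to the locations.

2) The conditional distribution $p(m|x)$ is an unknown member of a known class $\mathcal P$. This class consists of all $p$ such that $p(m|x)\ge\tau$ and each $p(m|\cdot)$ has Hölder norm of order $s$ at most $L_0$. Here $s>0$, $0<\tau<1/A$ and $L_0\ge1$.

For example, $M_i$ may be obtained by unbiased randomized rounding of a bounded measurement. The rounded value then has the same regression function as the measurement, which is the property used in [1]. The infinite-alphabet quantizer of [1] is not covered by these assumptions.

### B. Communication Setup

1) The sensors and the FC share a random variable $\omega$ that is independent of the data.

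2) Neighbors on the path $1,\dots,n$ exchange binary messages for finitely many rounds. A message depends on the sender's data, on $\omega$ and on what the sender has received. It belongs to a prefix-free set determined by $\omega$ and the earlier messages on that link. The transcript of the link between $i$ and $i+1$ is denoted by $\Pi_i$.

3) Each sensor then outputs a possibly empty string $B_i$, which depends on its data, on $\omega$ and on its transcripts. The FC receives the concatenation $B=B_1\cdots B_n$. From $B$, $\omega$ and $\boldsymbol X=(X_i)$ it forms an estimate $\widehat{\boldsymbol M}$ of $\boldsymbol M=(M_i)$. There is no feedback from the FC.

### C. Minimax Redundancy

A *$(C,\varepsilon)$-scheme* satisfies, for all $p\in\mathcal P$,
$$\frac1n\sum_i\mathbb E|\Pi_i|\le C,\qquad \Pr(\widehat{\boldsymbol M}\ne\boldsymbol M)\le\varepsilon .$$
Its *redundancy* is $\sup_{p\in\mathcal P}\{n^{-1}\mathbb E|B|-H(p)\}$, where $H(p)=H(M|X)$. Let $\Delta(n,C,\varepsilon)$ be the infimum of the redundancy over such schemes.

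We write
$$\alpha=\frac sd,\qquad k_*=n^{1/(1+2\alpha)},\qquad \rho_*=\frac{k_*}n=k_*^{-2\alpha},\qquad \lambda=\log\frac1\varepsilon,$$
and $D(q)=\mathbb E\log\frac{p(M|X)}{q(M|X)}$ for a conditional distribution $q$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(s,d,A,\tau,L_0)$. Throughout, $n$ exceeds such a constant.

## III. Outline of the Approach and Summary of Results

*Theorem 3.1:* Under the assumptions of Section II, there are constants $c_0,K_0>0$ for which the following hold.

1) If $\log n\le\lambda\le n^{c_0}$ and $C\ge K_0\lambda^2$, then
$$\Delta(n,C,2^{-\lambda})\asymp\rho_*+\frac{\lambda}{C^{1+2\alpha}}. \tag{1}$$

2) For every $C\ge1$, $\Delta(n,C,0)\gtrsim\rho_*+C^{-2\alpha}$. If $K_0\log^2n\le C\le(n/\log^2n)^{1/(1+2\alpha)}$, then $\Delta(n,C,0)\asymp C^{-2\alpha}$.

This combines Theorems 4.1, 5.1 and 5.2 below.

To see where (1) comes from, note that a model $q$ described by $C$ bits has $D(q)\approx C^{-2\alpha}$. The sensors can estimate the single number $D(q)$ without learning $p$. Each sensor then sends about $-\log q(M_i|X_i)-D(q)$ hash bits, and the FC decodes with a better model of its own.

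This allotment is right on average, but it differs from the ideal length by an unknown amount with variance about $C^{-2\alpha}$. A $C$-bit hash state passed along the path acts as a buffer for these differences. With a slack of $\gamma$ bits per sensor, the buffer overflows with probability about $\exp(-\gamma C\cdot C^{2\alpha})$. Hence $\gamma\approx\lambda/C^{1+2\alpha}$.

The two terms of (1) balance at
$$C_*=(\lambda/\rho_*)^{1/(1+2\alpha)}.$$
For $\varepsilon=1/n$, the communication that is necessary and sufficient for redundancy $O(\rho_*)$ is therefore of order
$$n^{2\alpha/(1+2\alpha)^2}(\log n)^{1/(1+2\alpha)}.$$
The exponent of $n$ is at most $1/4$, with equality exactly when $d=2s$. Zero-error schemes need $C\gtrsim n^{1/(1+2\alpha)}$, and this exponent tends to one as $d$ grows.

If $\varepsilon\le1/n$, decoding errors change the MSE of any bounded estimator of a bounded regression function by $O(1/n)$. The saving thus leaves nonparametric convergence rates intact.

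## IV. Encoding and Decoding

Let $\log n\le\lambda\le n^{c_0}$. We choose $c_0$ small enough that
$$C_*/k_*=(\lambda/k_*)^{1/(1+2\alpha)}\le\lambda^{-9},\qquad \rho_*\le\lambda^{-14-18\alpha}. \tag{2}$$
In particular, $C_*\ge\lambda^9$ and $k_*^{1/(1+2\alpha)}\ge\lambda^9$. The scheme has one parameter $k=2^{j_0d}$, with $\lambda^2\le k\le C_*$. Put
$$\gamma=\lambda k^{-1-2\alpha}\ \ge\rho_*.$$

Split the path into two halves. Each half computes a model $q$ and a number $\mu$ from its own data and passes them to every sensor of the other half. Each half is then encoded with a pair $(q,\mu)$ that is independent of its data.

### A. Learning a Coarse Model

At level $j$, divide $[0,1]^d$ into $k_j=2^{jd}$ dyadic cubes, and put $\delta_j=k_j^{-\alpha}$ and $N_j=k_j^{1+2\alpha}$. A *stretch of mean $N$* is a set of consecutive sensors whose size is Poisson with mean $N$, drawn using $\omega$.

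Given such a stretch, the *level-$j$ fit* on a cube $Q$ is defined as follows. Take a basis of the polynomials of degree less than $s$ that is orthonormal for the uniform distribution on $Q$. For each basis element $\psi$ and each letter $m$, form the coefficient
$$\frac{k_j}{N}\sum_i\psi(X_i)1\{X_i\in Q,\ M_i=m\}.$$
Summands are rounded to multiples of $n^{-3}$, so the running sums take $O(\log n)$ bits per cube. The resulting vector of polynomials is projected pointwise onto the convex set $\Sigma$ of distributions on $\mathcal M$ with all entries at least $\tau$.

To obtain $q$, compute the level-$j_0$ fit on all cubes from a stretch of mean $\lambda N_{j_0}$. The last sensor chooses the element $q$ of the net $\mathcal N_k$ (Appendix A) that is nearest to this fit in the supremum norm. Naming $q$ takes $O(k)$ bits. If the stretch would exceed twice its mean, it is skipped and a default element is used.

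### B. Estimating the Excess Length

Let $J$ be the largest level with $N_J\le n/32$, so that $J>j_0$. Let $T$ be the largest power of two not exceeding $k/\lambda^2$. For each $j_0\le j<J$, divide the level-$j$ cubes into $T$ equal groups and perform $\lfloor n/(32N_{j+1})\rfloor$ *runs* on disjoint sets of sensors.

A run selects one cube uniformly from each group, using $\omega$. It then uses three consecutive stretches.

1) A stretch of mean $N_j$ computes the level-$j$ fit $\widehat p_j$ on the selected cubes. For $j=j_0$ we set $\widehat p_j=q$ instead.

2) A stretch of mean $N_{j+1}$ computes the level-$(j+1)$ fit $\widehat p_{j+1}$ on their children.

3) A stretch of mean $N_j$ receives both fits and computes, for each selected cube $Q$,
$$V=\delta_j^2\sum_{i:X_i\in Q}\log\frac{\widehat p_{j+1}(M_i|X_i)}{\widehat p_j(M_i|X_i)}. \tag{3}$$

Each $V$ is clipped to $[-K_1\lambda^2\delta_j^2,K_1\lambda^2\delta_j^2]$, where $K_1$ is a large constant. Average these values within each level, add the averages, and clip the sum to $[0,-\log(1-\tau)]$. The result is $\mu$. All arithmetic has precision $n^{-3}$.

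The levels share one pool of $\lfloor n/4\rfloor$ sensors, disjoint from those used for $q$. If some level would overrun the pool, we set $\mu=0$.

### C. Hashing

Consider a half that has received $(q,\mu)$. Its first sensor sends this pair to the FC, and its first $\lceil k_*\rceil$ sensors send their indices uncompressed. The rest are divided into *epochs*. An epoch preceded by $u$ sensors of the half has length $u$, except that the last may be shorter.

Within that epoch, let $\gamma_u=K_2(\gamma+u^{-2\alpha/(1+2\alpha)})$ for a large constant $K_2$. Let $a_i(m)$ be
$$-\log q(m|X_i)-\mu+\gamma_u$$
rounded up to a multiple of $1/n$. These numbers are nonnegative and bounded. Let $\bar a_i$ be the running sum of $a_i(M_i)$ in the epoch.

Sensor $i$ receives $\bar a_{i-1}$ and a state $z_{i-1}\in\{0,1\}^k$, both zero at the start of the epoch. It applies a uniformly random affine map over $\mathbb F_2$ to $(z_{i-1},M_i)$. These maps are drawn from $\omega$, independently of each other and of everything else. The first $k$ output bits are the new state $z_i$. The next $\lfloor\bar a_i\rfloor-\lfloor\bar a_{i-1}\rfloor$ bits go to the FC. The last sensor of the epoch also sends its state to the FC.

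### D. Decoding

The FC decodes the epochs in order. From the $u$ indices already recovered in the half, it computes the maximum likelihood estimate $\widetilde p$ over the net $\mathcal N_v$, where $v=\lceil u^{1/(1+2\alpha)}\rceil$. It calls a candidate $(m_i)$ for the epoch *plausible* if
$$\sum_{i\in I}\bigl[-\log\widetilde p(m_i|X_i)-a_i(m_i)\bigr]\le k/2 \tag{4}$$
for every interval $I$ of the epoch. It outputs a plausible candidate whose encoding is a prefix of the unread part of $B$, if one exists.

### E. Analysis of Performance

*Lemma 4.1:* Suppose only that $\lambda\ge\log n$, $k\ge\lambda^2$ and $\lambda k^{1+2\alpha}\le n/\log n$. Then computing and distributing $q$ takes $O(nk)$ bits, and $\|q-p\|_\infty\lesssim k^{-\alpha}$ with probability at least $1-\varepsilon/8$.

*Lemma 4.2:* Assume (2) and $\lambda^2\le k\le C_*$. Computing and distributing $\mu$ takes $O(nk)$ bits. Given a model $q$ that satisfies the bound of Lemma 4.1, $|\mu-D(q)|\lesssim\gamma$ with probability at least $1-\varepsilon/8$.

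*Theorem 4.1:* Assume (2) and $\lambda^2\le k\le C_*$. The scheme exchanges $O(nk)$ bits, errs with probability at most $\varepsilon$, and has redundancy $O(\gamma)$. Moreover, both upper bounds of Theorem 3.1 hold.

*Proofs:* See Appendix B. ∎

## V. Minimax Optimality

The results of this section remain valid if every sensor knows all the locations. We begin with the centralized and zero-error limits.

*Theorem 5.1:* If $\varepsilon\le1/n$, then $\Delta(n,C,\varepsilon)\gtrsim\rho_*$ for all $C$. If $C\ge1$, then $\Delta(n,C,0)\gtrsim C^{-2\alpha}$.

Once errors are allowed, the sensors need not know the model, and a different argument is required. Close the path into a cycle with an unused link. For a proper arc $I$, let $t_I$ be the total length of its two boundary transcripts, and define
$$\iota_I=-\sum_{i\in I}\log p(M_i|X_i),\qquad \ell_I=\sum_{i\in I}|B_i|,\qquad W_I=\iota_I-\ell_I-t_I .$$
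The first lemma says that an arc can only rarely hold much more information than it releases.

*Lemma 5.1:* If a scheme has error probability at most $\varepsilon=2^{-\lambda}\le1/n$, then $\Pr(W_I\ge4\lambda)\le2\varepsilon$ for every $p\in\mathcal P$ and every proper arc $I$.

The second lemma will show that a block of sensors cannot make its output length follow its self-information.

*Lemma 5.2:* For each $K>0$ there is $c>0$ such that the following holds for all large $r$. Let $G$ be a random vector in $[-1,1]^r$ with differential entropy $h(G)\ge-Kr$. Let $S\subseteq\{\pm1\}^r$ have at least $2^{7r/8}$ elements. Let $\xi,\xi'$ be uniform on $S$, with $G,\xi,\xi'$ independent. Then, for every function $\beta$,
$$\Pr\bigl(|\langle G,\xi-\xi'\rangle-\beta(\xi,\xi')|>c\sqrt r\bigr)\ge\tfrac14 .$$

Given the source distribution and the transcripts between blocks, the blocks are independent. Their discrepancies therefore accumulate along an arc, and only redundancy can offset them.

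*Theorem 5.2:* If $\lambda\ge\log n$ and $C\ge\lambda^2$, then $\Delta(n,C,2^{-\lambda})\gtrsim\lambda/C^{1+2\alpha}$.

*Proofs:* See Appendix B. ∎

## VI. Summary and Future Directions

For the classes and parameter ranges of Theorem 3.1, we have found the tradeoff between cooperation and redundancy up to constant factors. Table I summarizes it.

TABLE I
ORDERS OF MAGNITUDE IN THE RANGES OF THEOREM 3.1

| | zero error | error $1/n$ |
|---|---|---|
| redundancy due to limited cooperation | $C^{-2\alpha}$ | $C^{-1-2\alpha}\log n$ |
| $C$ needed for redundancy $O(\rho_*)$ | at least $n^{1/(1+2\alpha)}$ | $n^{2\alpha/(1+2\alpha)^2}(\log n)^{1/(1+2\alpha)}$ |
| the same, for $s=1$, $d=2$ | at least $n^{1/2}$ | $n^{1/4}\sqrt{\log n}$ |

Several questions remain. The scheme uses the value of $s$, and both the decoder and the choice of $q$ rely on exhaustive search, so adaptive and computationally efficient versions would be useful. We have not determined the exact order for $C$ below $\lambda^2$. Unbounded alphabets and networks other than paths also remain to be treated.

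## Appendix A: Standard Facts

**(F1)** For $u,v\in\Sigma$, the relative entropy, $\sum_mu_m^2/v_m-1$ and $1-\sum_m\sqrt{u_mv_m}$ are all of order $|u-v|^2$. Also $|\log(u_m/v_m)|\lesssim|u-v|$.

**(F2)** For each integer $v\ge1$ there is a set $\mathcal N_v\subset\mathcal P$ with $\log|\mathcal N_v|\lesssim v$ such that every $p\in\mathcal P$ is within $O(v^{-\alpha})$ of it in the supremum norm [18].

**(F3)** Let $Z$ be a sum of a Poisson($\nu$) number of i.i.d. terms bounded in absolute value by $b$. Bernstein's inequality gives $|Z-\mathbb EZ|\lesssim b(\sqrt{\nu t}+t)$ with probability at least $1-2e^{-t}$.

**(F4)** Fix $\omega$ and $\boldsymbol X$, cut the cycle into arcs, and prescribe the transcripts on the cut links. The index vectors that produce these transcripts form a product set over the arcs, and each factor depends only on the two transcripts bounding that arc. The outputs of an arc are determined by its indices and these two transcripts. This is the rectangle property of protocols [19], proved by induction on the messages. The possible transcripts of each link satisfy Kraft's inequality.

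**(F5)** A random binary string of mean length $\ell$ has entropy at most $\ell+\log(e(1+\ell))$.

## Appendix B: Proofs

### A. Proof of Lemma 4.1

Orthogonal projection onto polynomials on a cube is bounded in the supremum norm and reproduces Taylor polynomials. Hence the polynomial in a level-$j$ fit has bias $O(\delta_j)$, including rounding. Its coefficients have variance $O(k_j/N)$, and projection onto $\Sigma$ cannot increase the distance to $p(\cdot|x)$. Thus
$$\mathbb E|\widehat p(\cdot|x)-p(\cdot|x)|^2\lesssim\delta_j^2+k_j/N. \tag{5}$$
By (F3), on each cube $Q$ and with probability $1-O(e^{-t})$,
$$\sup_Q|\widehat p-p|\lesssim\delta_j+\sqrt{tk_j/N}+tk_j/N. \tag{6}$$

Take $j=j_0$, $N=\lambda k^{1+2\alpha}$ and $t=10\lambda$. A union bound over the $k$ cubes and (F2) give the claimed accuracy. The stretch exceeds $2N$ with probability at most $e^{-N/3}\le\varepsilon^2$.

The fit costs $O(Nk\log n)=O(nk)$ bits, and distributing $q$ costs $O(nk)$ bits. ∎

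### B. Proof of Lemma 4.2

There are at most $\log n$ levels, and each uses $O(T\log n)$ bits per link. This totals $O(k)$ bits per link.

The runs of one level use a Poisson number of sensors with mean at most $3n/32$. An overrun therefore has probability $e^{-\Omega(n)}$, and we may analyze the procedure with an unlimited pool. Rounding changes $\mu$ by $O(1/n)$.

Condition on $q$. Put $\kappa_{j_0}=D(q)$. For $j>j_0$, put $\kappa_j=\mathbb ED(\widehat p_j)$, where the fit is computed on all cubes from a stretch of mean $N_j$. By (5) and (F1), $\kappa_J\lesssim\rho_*$.

The number of summands in (3) is Poisson with mean $\delta_j^{-2}$. Given the fits and $Q$, the mean of $V$ is therefore the average over $Q$ of the relative entropy from $p$ to $\widehat p_j$, minus the same average for $\widehat p_{j+1}$. So the average of the unclipped variables at level $j$ has mean $\kappa_j-\kappa_{j+1}$. These variables are independent, because different runs use different sensors and Poisson samples on disjoint groups of cubes are independent.

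By (6), both fits are within $O(\lambda\delta_j)$ of $p$ on $Q$, except with probability $O(\varepsilon^{10})$. In that case (F1) bounds each logarithm in (3) by $O(\lambda\delta_j)$ and the conditional mean of $V$ by $O(\lambda^2\delta_j^2)$. By (F3), for large $K_1$,
$$\Pr(|V|>K_1\lambda^2\delta_j^2)=O(\varepsilon^{10}).$$
The logarithms are always bounded, so $\mathbb EV^2\lesssim1$. By Cauchy–Schwarz, clipping changes the mean by $O(\varepsilon^5)$.

Level $j$ averages $\Omega(nT/N_j)$ variables. By Hoeffding's inequality, except with probability $\varepsilon^2$, its deviation from its mean is at most a constant times
$$\lambda^2\delta_j^2\sqrt{\frac{\lambda N_j}{nT}}\ \asymp\ \lambda^{7/2}\sqrt{\frac{k_j^{1-2\alpha}}{nk}} .$$
The last expression is monotone in $k_j$, and $k\le k_j\le k_*$. Summing over the levels and telescoping gives
$$|\mu-D(q)|\lesssim\rho_*+\lambda^{9/2}\frac{k^{-\alpha}}{\sqrt n}+\lambda^{9/2}\frac{\rho_*}{\sqrt k}.$$
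The final clipping does no harm, since $D(q)\lesssim k^{-2\alpha}$ lies in the clipping interval.

For the second term, (2) gives
$$\frac{k^{-2\alpha}}n=\frac\gamma\lambda\,\rho_*\,\frac k{k_*}\le\gamma^2\lambda^{-9}.$$
The third term is at most $\rho_*$ if $k\ge\lambda^9$. If $k<\lambda^9$, then $\gamma\ge\lambda^{-9-18\alpha}\ge\lambda^5\rho_*$ by (2). So each term is $O(\gamma)$. ∎

### C. Proof of Theorem 4.1

By (2), $\lambda k^{1+2\alpha}\le\lambda^2n/k_*\le n/\log n$, so Lemma 4.1 applies. Hashing adds $k+O(\log n)$ bits per link, which proves the communication bound.

Except with probability $\varepsilon/2$, both pairs $(q,\mu)$ satisfy the conclusions of the two lemmas. Fix such a pair and an epoch of the half that uses it. To bound the probability of a first decoding error, we may suppose that $\widetilde p$ is computed from the true earlier indices.

*Accuracy of $\widetilde p$.* Let $p_0\in\mathcal N_v$ be nearest to $p$. With products over the $u$ earlier samples, (F1) gives constants $K,c>0$ such that
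$$\mathbb E\prod\frac p{p_0}\le e^{Kv},\qquad \mathbb E\prod\sqrt{\frac{p'}p}\le e^{-cuD(p')}\quad(p'\in\mathcal N_v).$$
By the first bound, $\prod(\widetilde p/p)\ge\prod(p_0/p)\ge e^{-(K+1)v}$ except with probability $e^{-v}$. The second bound, Markov's inequality and a union bound over the net then give
$$D(\widetilde p)\lesssim v/u\asymp u^{-2\alpha/(1+2\alpha)},$$
except with total probability $2e^{-v}\le\varepsilon^2$. Fix such a $\widetilde p$.

*The true sequence is plausible.* Its summands in (4) are at most the i.i.d. variables
$$Z_i=\log\frac{q(M_i|X_i)}{\widetilde p(M_i|X_i)}+\mu-\gamma_u .$$
For large $K_2$, $\mathbb EZ_i=D(\widetilde p)-D(q)+\mu-\gamma_u\le-\gamma_u/2$. The centered variables are bounded and have variance $O(k^{-2\alpha}+D(\widetilde p))$, with constants independent of $K_2$. Take $\theta=10\lambda/k\le1$. Since $\theta k^{-2\alpha}=10\gamma$, for large $K_2$ we have
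$$\ln\mathbb Ee^{\theta Z_i}\le-\theta\gamma_u/2+O\bigl(\theta^2(k^{-2\alpha}+D(\widetilde p))\bigr)\le0.$$
Thus (4) fails on a given interval with probability at most $e^{-\theta k/2}=e^{-5\lambda}$. It fails on some interval with probability at most $n^2e^{-5\lambda}\le\varepsilon^3$.

*No other plausible sequence matches.* Condition on all the data, both pairs $(q,\mu)$, and the value of each hash map at its true input. This fixes $B$. The maps remain independent, and each is uniform at any other given input.

Suppose that an incorrect plausible sequence $(m_i)$ matches. Let $i_0$ be its first incorrect position. Let $i_1\ge i_0$ be the first position at which its new state equals the true one, or the end of the epoch if there is none. On $I=[i_0,i_1]$ all its hash inputs differ from the true inputs.

Fix $I$ and $(m_i)_{i\in I}$. The candidate emits at least $\sum_Ia_i(m_i)-1$ bits on $I$, which must agree with specified bits of $B$. Its state at $i_1$ must equal either the true state or the next $k$ bits of $B$. By (4), the probability of all this is at most
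$$4\cdot2^{-k-\sum_Ia_i(m_i)}\le4\cdot2^{-k/2}\prod_{i\in I}\widetilde p(m_i|X_i).$$
Summing over sequences and intervals gives at most $4n^22^{-k/2}\le\varepsilon^3$.

There are $O(\log n)$ epochs, so the total error probability is at most $\varepsilon/2+O(\varepsilon^2\log n)\le\varepsilon$.

*Length.* Headers, uncompressed indices and final states take $O(k_*+k\log n)=O(k_*)$ bits. The slacks $\gamma_u$ add up to $O(n\gamma+k_*)$. The remaining part of each allotment has mean
$$H(p)+\mathbb E[D(q)-\mu]+O(1/n)\le H(p)+O(\gamma+\varepsilon).$$
Since $\varepsilon\le k_*/n\le\gamma$, the redundancy is $O(\gamma)$.

Choosing the largest permitted $k$ within the budget gives $k\asymp\min(C,C_*)$, and hence the upper bound in (1).

For zero error, apply Lemma 4.1 with $\lambda=\log n$ and $k\asymp C$. Send $q$ to the FC, and encode each half with an arithmetic coder for the model obtained from the other half. Registers of $O(\log n)$ bits, passed along the path, bring the length within $O(\log n)$ bits of the ideal [20]. The redundancy is $\mathbb ED(q)+O(k/n)\lesssim k^{-2\alpha}$. ∎

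### D. Proof of Theorem 5.1

We first construct a family of sources that is also used for Theorem 5.2. Let $k$ be a power of $2^d$. Fix a smooth $\varphi$ with values in $[0,1]$, supported inside the unit cube and equal to one on a set of volume $1/2$. Let $\varphi_1,\dots,\varphi_k$ be its rescaled copies on the $k$ dyadic cubes, and call the copies of that set *plateaus*.

Label two letters $+1$ and $-1$. For $g\in[-1,1]^k$, put
$$f_g=\delta\sum_jg_j\varphi_j,\qquad p_g(\pm1|x)=\frac{1\pm\tanh f_g(x)}A, \tag{7}$$
and give every other letter probability $1/A$. Here $\delta=c_1k^{-\alpha}$, with $c_1$ small enough that $p_g\in\mathcal P$ and $p_g\ge1/(2A)$. Draw $g$ uniformly.

From $N$ samples, form the signed count of the letters $\pm1$ on plateau $j$, multiplied by $Ak/N$. It has mean $\tanh(\delta g_j)$ and variance $O(k/N)$. Clipping and inverting it estimates $g_j$ with MSE $O(k/(N\delta^2))$.

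If $N\ge K_3k^{1+2\alpha}$ for a large constant $K_3$, this MSE is at most $1/(2\pi e)$. The samples then carry at least one bit about each $g_j$. Since the $g_j$ are independent,
$$H(M_1,\dots,M_N|X_1,\dots,X_N)\ge N\,\mathbb EH(p_g)+k. \tag{8}$$

Consider a scheme of redundancy $\rho$, where we may assume $\rho\le1$. Take $N=n$ and $k\asymp k_*$. Fano's inequality, (F5) and (8) give $n\rho\ge k-O(\log n)$. This proves the first claim.

Now let the error probability be zero. Every index vector has positive probability, so for almost every $(\omega,\boldsymbol X)$ all index vectors are decoded correctly. We claim that the boundary transcripts and output of an arc then determine its indices. (The output is a pair of strings if the arc wraps around.) Indeed, suppose two executions agreed on these but had different indices on the arc. By (F4), substituting one set of arc indices for the other would leave $B$ unchanged, which is impossible.

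Choose $k\asymp C$, at least $8C$ and at least a large constant, and let $N=\lceil K_3k^{1+2\alpha}\rceil$. If $N\ge n$, then $C^{-2\alpha}\lesssim\rho_*$ and the first claim suffices.

Otherwise take a uniformly placed arc of length $N$. Its boundary transcripts have mean total length at most $2C$, and its output has mean length at most $N(\mathbb EH(p_g)+\rho)$. By (8) and (F5),
$$N\rho\ge k-2C-O(\log N)\ge k/2 .$$
Hence $\rho\gtrsim C^{-2\alpha}$. ∎

### E. Proof of Lemma 5.1

Fix $\omega$, $\boldsymbol X$ and the indices outside $I$. The boundary transcripts and the output of $I$ now determine $B$. So, for given transcripts of total length $t$, at most $(\ell+1)2^\ell$ index sequences on $I$ have $\ell_I=\ell$ and are decoded correctly.

Any such sequence with $W_I\ge4\lambda$ has probability at most $2^{-\ell-t-4\lambda}$, and it has $\ell\le\iota_I\le n\log(1/\tau)$. Sum over $\ell$, and sum over the transcripts using Kraft's inequality. The probability that decoding is correct and $W_I\ge4\lambda$ is $O(n^22^{-4\lambda})$, which is at most $\varepsilon$. Adding the error probability proves the lemma. ∎

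### F. Proof of Lemma 5.2

Let $\eta=1/50$, whose binary entropy $h_2(\eta)$ is less than $1/4$. Call $v\in\mathbb R^r$ *predictable* if $\Pr(|\langle G,v\rangle-t|\le c\sqrt r)\ge1/2$ for some $t$. Greedily select predictable vectors, each at distance more than $\sqrt{\eta r}$ from the span of its predecessors.

Suppose that $m=\lfloor\eta r\rfloor$ vectors can be selected. Apply Gram–Schmidt, extend to an orthonormal basis, and let $Z_1,\dots,Z_r$ be the coordinates of $G$ in this basis. For each $j\le m$, $Z_j$ lies with probability at least $1/2$ in an interval of length $\zeta=2c/\sqrt\eta$ determined by $Z_1,\dots,Z_{j-1}$. We take $c$ small enough that $\zeta<1$.

Bound each conditional entropy by a cross-entropy. For $j\le m$, use the equal mixture of the uniform density on that interval and the standard normal density $\phi$. For $j>m$, use $\phi$. Since $-\log\phi>0$ and $|G|^2\le r$,
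$$h(G)\le m+\frac m2\log\zeta-\sum_{j=1}^r\mathbb E\log\phi(Z_j)\le3r+\frac m2\log\zeta .$$
For small $c=c(K)$, this contradicts $h(G)\ge-Kr$. So the selection stops earlier, and all predictable vectors lie within $\sqrt{\eta r}$ of a subspace $E$ of dimension at most $\eta r$.

Fix $\xi'$. If $\xi-\xi'$ is predictable, then $\xi$ is within $\sqrt{\eta r}$ of some $z\in\xi'+E$. It therefore differs from the sign vector of $z$ in at most $\eta r$ positions.

The sign vectors of an affine subspace form a class whose VC dimension is at most the dimension of the subspace. By Sauer's lemma, there are at most $2^{h_2(\eta)r}$ of them. Hence at most $2^{2h_2(\eta)r}\le2^{r/2}$ values of $\xi$ make $\xi-\xi'$ predictable. These form at most half of $S$. For every other value, the event in the lemma has conditional probability greater than $1/2$. ∎

### G. Proof of Theorem 5.2

Use the family (7) with $256C\le k\lesssim C$. Put $r=k/2$ and $L=16Ak$. Take a uniformly placed arc $I$ consisting of $N$ blocks of $L$ sensors, where
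$$\nu=\lfloor\lambda/8\rfloor,\qquad u=\lceil K_4k^{1+2\alpha}/\lambda^2\rceil,\qquad N=16\nu u,$$
and the constant $K_4$ is chosen below. Since $k\ge\lambda^2$, we have $NL\asymp C^{2+2\alpha}/\lambda$.

If $NL\ge n$, then $\lambda C^{-1-2\alpha}\lesssim\min(C/n,C^{-2\alpha})\le\rho_*$, and Theorem 5.1 suffices. So let $NL<n$. We assume that the scheme has redundancy at most $C/(NL)$ and derive a contradiction. Write $W=W_I$. Probabilities below include the choice of $g$ and of the arc.

*Step 1: $W$ is seldom very negative.* Averaging over the position of the arc gives $\mathbb Et_I\le2C$ and $\mathbb E(\ell_I-\iota_I)\le C$. Hence $\mathbb E(-W)\le3C$. By Lemma 5.1,
$$\mathbb EW_+\le4\lambda+2\varepsilon n\log(1/\tau)\le C.$$
Therefore $\mathbb E(-W)_+\le4C$, and
$$\Pr(W\le-256C)\le1/64. \tag{9}$$

*Step 2: independent randomness in each block.* Generate the data as follows. Mark each sensor independently with probability $1/A$. A marked sensor draws its index uniformly from $\{\pm1\}$. An unmarked sensor draws from the residual distribution, which exists because $p_g\ge1/(2A)$.

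A given plateau contains no marked sensor of a given block with probability at most $e^{-8}$. So, with probability at least $1-2e^{-8}$, the block has marked sensors on $r$ distinct plateaus. Call the block *full* in that case. Select $r$ such sensors by a fixed rule and call them *free*. Other blocks have no free sensors.

For a full block $b$, let $\xi_b\in\{\pm1\}^r$ be its free indices, and let $G_b\in[-1,1]^r$ be the corresponding coordinates of $g$.

Let $\mathcal F$ consist of $\omega$, $\boldsymbol X$, the marks and the position of the arc. Let $\Lambda_b$ consist of $\mathcal F$, the nonfree indices of block $b$, and its two boundary transcripts. Put $\mathcal G=(g,\Lambda_1,\dots,\Lambda_N)$.

Given $\mathcal F$, the free indices are uniform and independent of $g$ and of all other indices. By (F4), given $\mathcal G$, the vectors $\xi_b$ are independent, and each is uniform on a set $S_b$ determined by $\Lambda_b$.

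For $m=\pm1$ we have $p_g(m|x)=e^{mf_g(x)}/(A\cosh f_g(x))$. Consequently
$$W=W_0(\mathcal G)-\sum_{b\text{ full}}\bigl[\delta(\log e)\langle G_b,\xi_b\rangle+\ell_b(\Lambda_b,\xi_b)\bigr] \tag{10}$$
for some function $W_0$, where $\ell_b$ is the output length of block $b$.

*Step 3: many blocks fluctuate.* On the event that block $b$ is full, consider the nonnegative deficiencies
$$r-\log|S_b|\qquad\text{and}\qquad r-h(G_b\,|\,\Lambda_b=\cdot).$$
Their expectations are conditional mutual informations. The first is at most the conditional entropy of the two transcripts, and hence at most $2C$. The second is at most $L\log A+2C\lesssim r$.

Since $r\ge128C$, Markov's inequality shows that the first deficiency exceeds $r/8$ with probability at most $1/8$. The second exceeds a suitable constant times $r$ with probability at most $1/8$. Thus, with probability at least $1/2$, the block is full and the hypotheses of Lemma 5.2 hold given $\Lambda_b$.

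Given $\mathcal G$, draw independent uniform elements $\xi_b^+,\xi_b^-$ of each $S_b$ and independent fair signs $\sigma_b$. Setting $\xi_b=\xi_b^{\sigma_b}$ preserves the distribution of $W$. Then (10) becomes
$$W=Y+\sum_b\sigma_bw_b,$$
where $Y$ and the $w_b$ depend only on $\mathcal G$ and the pairs, and $w_b=0$ for blocks that are not full.

Apply Lemma 5.2 given $\Lambda_b$, absorbing the difference of the two output lengths into $\beta$. For a constant $c_2>0$ that does not depend on $K_4$, this yields
$$\Pr(|w_b|\ge c_2\delta\sqrt k)\ge1/8 .$$
Hence, with probability at least $1/16$, at least $N/16=\nu u$ blocks satisfy $|w_b|\ge c_2\delta\sqrt k$.

By (9) and the symmetry of the signs, $\Pr(Y\le-256C)\le1/32$. So, with probability at least $1/32$, there are $\nu u$ such blocks and also $Y>-256C$. Condition on values of $\mathcal G$ and the pairs for which both hold.

*Step 4: the fluctuations cause errors.* Divide $\nu u$ of these blocks into $\nu$ groups of size $u$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each group contributes at least $\frac12c_2\delta\sqrt{ku}$ with probability at least $3/32>2^{-4}$. The remaining blocks contribute a nonnegative amount with probability at least $1/2$.

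For large $K_4$,
$$\tfrac12\nu c_2\delta\sqrt{ku}\ \ge\ \tfrac12c_1c_2\sqrt{K_4}\,\frac\nu\lambda\,k\ \ge\ 260C .$$
The groups are independent and $C\ge\lambda$. Removing the conditioning, we obtain
$$\Pr(W\ge4\lambda)\ge2^{-6-4\nu}\ge2^{-6-\lambda/2}>2\varepsilon .$$
This contradicts Lemma 5.1. The redundancy therefore exceeds $C/(NL)\asymp\lambda/C^{1+2\alpha}$. ∎
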